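# One-Shot Wyner–Ziv Compression with Random Linear Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-shot Wyner–Ziv compression when the side information lowers the dimension of the source. The source has a density on $\mathbb R^d$ and satisfies the usual finite-entropy conditions. The decoder observes $d-k$ noiseless Gaussian linear measurements of it, $1\le k<d$, through a matrix that the encoder does not know. The rate is the entropy of the encoder output. For all fixed $d,k$ and every distortion $\|x-\hat x\|^\rho$, $\rho>0$, we determine the entropy–distortion function up to a bounded term as the distortion $\Delta$ tends to zero. Under squared error its leading term is $\frac{k+1}{2}\log\frac1\Delta$, against $\frac k2\log\frac1\Delta$ for the asymptotic Wyner–Ziv limit, so one-shot coding costs exactly one dimension. For $\rho=1$ the loss is $k\log\log\frac1\Delta+O(1)$, and the loss is bounded only for $\rho<1$. A linear projection followed by uniform quantization is optimal up to the bounded term. The converse covers all encoders and extends to sources with a bounded density on a compact $C^1$ manifold.

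## I. Introduction

A central lesson of distributed source coding is that an encoder loses little by not seeing the side information (SI) held by the decoder. In lossless compression it loses nothing [1]. In the lossy problem of Wyner and Ziv [2] it loses at most half a bit per dimension under squared error [3]. Both statements concern infinitely long blocks.

Many practical compressors instead quantize one realization at a time and pass the index to an entropy coder. Without SI, this costs a bounded number of bits at high rates [4]. High-rate analysis reaches the same conclusion with SI if an ideal Slepian–Wolf code follows the quantizer [5]. With an ordinary entropy coder the quantizer must do all the binning itself, and its limits are much less understood. Learned compressors of both kinds were built in [6].

Ülger and Erkip [7] studied the entropy–distortion function of the second kind of system. They proposed it as a route to distributed versions of the limits found in [8], [9] for sources with low-dimensional manifold structure. They treated a uniform scalar source with quantized or noisy SI, and obtained their converse by handing the SI to the encoder. Related work includes converses for fixed-rate scalar codes on finite alphabets [10], an analysis of the loss of nested lattice quantizers [11], and general one-shot achievability bounds [12]. In discrete zero-error coding, large gaps from the Slepian–Wolf rate are well known [13].

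If $I(X;Y)$ is finite, as in the nondegenerate models of [7], the SI affects only the bounded term of the high-rate expansion. Much more is at stake when the SI removes degrees of freedom, as when a second camera confines a point in space to a line. The Wyner–Ziv gain then grows without bound, and the question is how much of it a one-shot encoder can collect.

We answer this question for a source with a density on $\mathbb R^d$ and finite entropies (Definition 1), when the SI consists of $c=d-k$ noiseless random linear measurements. Theorem 1 gives the entropy–distortion function up to $O(1)$ for every distortion $\|x-\hat x\|^\rho$. It has the following consequences.

- Under squared error the encoder pays for $k+1$ dimensions, although only $k$ are unknown to the decoder. In particular, a single measurement saves only a bounded number of bits.
- For $\rho=1$, the exponent used in [7], the loss is $k\log\log(1/\Delta)+O(1)$.
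- The converse that hands the SI to the encoder is tight up to $O(1)$ if and only if $\rho<1$.

The lower bound also holds for bounded densities on compact $C^1$ manifolds. To our knowledge, no earlier converse captures this loss of dimension.

The achievability scheme oversamples in order to control noise amplification, an idea familiar from analog compression [14], [15]. The main work is the converse. It bounds the volume of any set on which a single encoder index can give small distortion, using the Blaschke–Petkantschin formula [16] and the Busemann–Straus–Grinberg inequality [17]–[19]. For the $\log\log$ term we show that a nearly extremal set has a fixed fraction of its volume in a thin tube.

Section II gives the model. Section III presents the results, and Section IV illustrates and discusses them. The longer proofs are in the appendices.

## II. System Model

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and all sets and maps are Borel. We write $|A|$ for volume in the dimension indicated by the context, and $a\wedge b=\min(a,b)$. The notation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on $d$ and $\rho$ unless stated otherwise. An $O(1)$ term is bounded as $\Delta\to0$ and may depend on the source.

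**Definition 1.** A source $X\in\mathbb R^d$ is *regular* if it has a density with finite differential entropy $h(X)$, and $H(\lfloor X\rfloor)<\infty$. The floor is taken coordinatewise.

Uniform sources on cubes and nondegenerate Gaussian sources are regular.

**Definition 2.** Fix $\rho>0$. A one-shot code with decoder-only SI $Y$ consists of an encoder $f$ with countable range and a decoder $g$, with $\hat X=g(f(X),Y)$. The entropy–distortion function is
$$H_{SI}(\Delta)=\inf\{H(f(X)):\ \mathbb E\|X-\hat X\|^\rho\le\Delta\}.$$
Replacing the rate by $H(f(X)\mid Y)$ defines $H_{SW}(\Delta)$. Letting $f$ depend on $Y$ as well defines $H_C(\Delta)$. Removing $Y$ altogether defines $H(\Delta)$.

The functions $H_{SI}$ and $H_C$ are those of [7], and $H_{SW}$ is that of [6]. Clearly $H_C\le H_{SW}\le H_{SI}\le H$.

Fix $1\le k<d$ and put $c=d-k$. The SI is
$$Y=(G,GX),\tag{1}$$
where $G$ is a $c\times d$ matrix of independent standard Gaussian entries, independent of $X$. The kernel $V$ of $G$ is a uniformly distributed $k$-dimensional subspace, and the decoder learns the flat $X+V$. For a fixed unit vector $u$, the variable $\operatorname{dist}(u,V)^2$ has the $\mathrm{Beta}(c/2,k/2)$ law. Hence
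$$\mathbb P[\operatorname{dist}(u,V)\le s]\lesssim s^c.\tag{2}$$

**Definition 3.** Let
$$\kappa_j=\frac{k+j}{\rho\wedge(j+1)}\quad(0\le j<c),\qquad \kappa_c=\frac d\rho,\qquad \kappa=\min_{0\le j\le c}\kappa_j.$$
Call $\rho$ *critical* if $\rho\in\{1,\dots,c\}$ and either $k\ge2$ or $\rho=1$. Put $\chi=1$ if $\rho$ is critical and $\chi=0$ otherwise, and define
$$\Phi(\Delta)=\kappa\log\frac1\Delta+\chi\,\kappa\log\log\Big(2+\frac1\Delta\Big).$$

The function $\Phi$ is decreasing. For $s\ge1$, Bernoulli's inequality gives $(2+\frac1{s\Delta})^s\ge2+\frac1\Delta$, and so
$$\Phi(s\Delta)\ge\Phi(\Delta)-2\kappa\log s.\tag{3}$$
It is convenient to write $\kappa_j=\max(b_j,a_{j+1})$, where
$$b_j=\frac{k+j}{\rho},\qquad a_j=\frac{k+j-1}{j}\ \ (1\le j\le c),\qquad a_0=\infty,\quad a_{c+1}=0.$$
The $b_j$ are increasing and the $a_j$ are nonincreasing. Therefore
$$\kappa=\kappa_{\rho-1}=b_{\rho-1}=a_\rho\qquad\text{if }\rho\in\{1,\dots,c\}.\tag{4}$$

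## III. Main Results

We begin with the benchmarks, which follow from standard arguments given in Appendix C.

**Proposition 1.** *For a regular source and the SI (1), $H(\Delta)=\frac d\rho\log\frac1\Delta+O(1)$. Each of $H_C(\Delta)$, $H_{SW}(\Delta)$, the conditional rate–distortion function and the Wyner–Ziv rate–distortion function equals $\frac k\rho\log\frac1\Delta+O(1)$.*

**Theorem 1** (Linear Side Information). *For every $1\le k<d$, every $\rho>0$ and every regular source with the SI (1),*
$$H_{SI}(\Delta)=\Phi(\Delta)+O(1)\qquad\text{as }\Delta\to0.$$

Theorem 1 follows from Theorems 2 and 3 below.

**Corollary 1.** *In the setting of Theorem 1:*

1. *For $\rho=2$,*
$$H_{SI}(\Delta)=\frac{k+1}{2}\Big(\log\frac1\Delta+\mathbf 1\{k\ge2,\ c\ge2\}\log\log\frac1\Delta\Big)+O(1).$$
2. *For $\rho=1$, $\;H_{SI}(\Delta)=H_C(\Delta)+k\log\log\frac1\Delta+O(1)$.*
3. *$H_{SI}-H_C=O(1)$ if and only if $\rho<1$.*
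4. *$H-H_{SI}=O(1)$ if and only if $\rho\ge cd/(d-1)$.*

*Proof.* Parts 1 and 2 follow from (4), except when $\rho=2$ and $c=1$. In that case $\kappa=k\wedge\frac{k+1}2=\frac{k+1}2$ and $\chi=0$. For part 3, $\kappa=k/\rho$ exactly when $\rho\le1$, and $\rho=1$ is critical. For part 4, $\kappa=d/\rho$ exactly when $d/\rho\le a_c=(d-1)/c$. This forces $\rho>c$, so $\chi=0$. ∎

### A. Achievability

The encoder quantizes $k+j$ linear combinations of the source. The $j$ extra combinations make it less likely that $V$ is almost parallel to a direction that was left unquantized.

**Theorem 2** (Achievability). *Suppose $H(\lfloor X\rfloor)<\infty$ and $Y=(G,GX)$, where $G$ is any random $c\times d$ matrix of rank $c$. Then $H_{SI}(\Delta)\le\Phi(\Delta)+O(1)$.*

*Proof.* Fix $j\in\{0,\dots,c\}$ and $\delta\in(0,1/2)$, and put $m=k+j$. For an $m\times d$ matrix $\Pi$ with orthonormal rows, use the encoder
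$$f(x)=\big(\lfloor x\rfloor,\ \lfloor\Pi(x-\lfloor x\rfloor)/\delta\rfloor\big).$$
Its second component takes $\lesssim\delta^{-m}$ values, so $H(f(X))\le m\log\frac1\delta+O(1)$ for every $\Pi$.

The decoder intersects $X+V$ with the closure of the cell and outputs the point of least norm. The error $z$ lies in $V$ and satisfies $\|z\|\le\sqrt d$ and $\|\Pi z\|\le\sqrt d\,\delta$. Thus
$$\|z\|\le\sqrt d\,\Big(1\wedge\frac\delta\sigma\Big),\qquad \sigma=\min_{u\in V,\ \|u\|=1}\|\Pi u\|.$$
If $j=c$, then $\sigma=1$ and the distortion is $\lesssim\delta^\rho$.

Let $j<c$, and draw $\Pi$ uniformly and independently of $(X,G)$. By rotation invariance, $\sigma$ has the same law as for a fixed $\Pi$ and a uniform $V$. If $\sigma\le s<1/2$, then $V$ passes within $2s$ of the unit sphere of $\ker\Pi$. That sphere has dimension $c-j-1$, so it has an $s$-net with $\lesssim s^{-(c-j-1)}$ points. A union bound with (2) gives $\mathbb P[\sigma\le s]\lesssim s^{j+1}$. The distortion, averaged over $\Pi$, is therefore
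$$\lesssim\ \delta^\rho+\delta^{j+1}\int_\delta^1u^{\rho-j-2}\,du\ \lesssim\ \begin{cases}\delta^{\rho\wedge(j+1)},&\rho\ne j+1,\\ \delta^\rho\log(1/\delta),&\rho=j+1.\end{cases}$$
Some fixed $\Pi$ does at least as well as the average.

Solving for $\delta$, the rate is at most $\kappa_j\log\frac1\Delta+O(1)$, with an additional $\kappa_j\log\log\frac1\Delta$ when $j<c$ and $\rho=j+1$. If $\rho\notin\{1,\dots,c\}$, take any $j$ that minimizes $\kappa_j$. If $\rho$ is critical, take $j=\rho-1$. In the remaining case $k=1$ and $\rho\in\{2,\dots,c\}$, and $j=0$ attains $\kappa=1$ without the additional term. ∎

### B. Converse

We prove the converse for mutual information, so that it also covers randomized encoders. Taking $W=f(X)$ gives the lower bound in Theorem 1.

**Theorem 3** (Converse). *Let $X$ be regular, and let $G$ be a random $c\times d$ matrix whose kernel is a uniformly distributed $k$-dimensional subspace. Put $Y=(G,GX)$. Suppose that $(X,W)$ is independent of $G$ and that $\mathbb E\|X-g(W,Y)\|^\rho\le\Delta$. Then*
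$$I(X;W)\ge\Phi(\Delta)+h(X)-H(\lfloor X\rfloor)-C,$$
*where $C$ depends only on $d$ and $\rho$.*

The proof uses one property of a decoder: for a given index, it returns the same estimate for all points of a flat. Accordingly, we call $\varepsilon(x,V)\ge0$ an *error function* if
$$\|x-x'\|\le\varepsilon(x,V)+\varepsilon(x',V)\qquad\text{whenever }x'-x\in V.\tag{5}$$
In Lemmas 1–4, $\varepsilon$ is an arbitrary error function and $\mathbb E_V$ is the average over a uniform $V$.

We use the Busemann–Straus–Grinberg inequality [17], [18]. Applied to an indicator function, [19, Theorem 1.2] states that every bounded Borel set $B\subset\mathbb R^d$ satisfies
$$\mathbb E_V|B\cap V|^d\le\frac{\omega_k^d}{\omega_d^k}\,|B|^k,\tag{6}$$
where $\omega_n$ is the volume of the unit ball in $\mathbb R^n$.

Let $U$ be a uniform $(k-1)$-dimensional subspace of $\mathbb R^d$. For a set $P$ of triples $(x,x',V)$ with $x'-x\in V$, define
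$$\Lambda(P)=\iint\mathbb P\big[(x,x',\operatorname{span}(x'-x,U))\in P\big]\,dx\,dx'.$$

**Lemma 1.** *If $P$ is invariant under exchanging $x$ and $x'$, then*
$$\Lambda(P)\lesssim\int\mathbb E_V\int_V\mathbf 1_P(x,x+z,V)\,\mathbf 1\{\|z\|\le2\varepsilon(x,V)\}\,\|z\|^c\,dz\,dx.$$

*Proof.* Let $P'$ be the part of $P$ on which $\|x-x'\|\le2\varepsilon(x,V)$. By (5) and symmetry, $\Lambda(P)\le2\Lambda(P')$.

Consider two ways to draw a unit vector $u$ and a $k$-dimensional subspace containing it. We can draw $u$ uniformly and take $\operatorname{span}(u,U)$. Or we can draw $V$ uniformly and then $u$ uniformly in $V$. Both laws are invariant under the orthogonal group, which acts transitively on such pairs, so they coincide.

Write $x'=x+su$ in $\Lambda(P')$ and pass from the first description to the second. The radial factor is $s^{d-1}=s^c s^{k-1}$, and $s^{k-1}$ is the radial factor in $V$. Thus $\Lambda(P')$ is a constant multiple of the stated integral. This is the simplest case of the Blaschke–Petkantschin formula [16]. ∎

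Put $\theta=c/(d-1)$, so that $c+\theta=cd/(d-1)$.

**Lemma 2.** *If $Q\subset\mathbb R^d$ has diameter at most $t$, then*
$$|Q|^{1+\theta}\lesssim\int_Q\mathbb E_V\big(\varepsilon(x,V)\wedge t\big)^{c+\theta}\,dx.$$

*Proof.* Denote the integral by $I$. Apply Lemma 1 to all triples with $x,x'\in Q$, then Hölder's inequality, and then (6) to the sets $Q-x$:
$$\begin{aligned}|Q|^2&\lesssim\int_Q\mathbb E_V\big[(\varepsilon\wedge t)^c\,|Q\cap(x+V)|\big]\,dx\\&\le I^{\frac{d-1}d}\Big(\int_Q\mathbb E_V|Q\cap(x+V)|^d\,dx\Big)^{1/d}\lesssim I^{\frac{d-1}d}\,|Q|^{\frac{k+1}d}.\end{aligned}$$
The claim follows because $(2d-k-1)/(d-1)=1+\theta$. ∎

For the $c$-th moment of the error, Lemma 2 can be improved by a logarithm.

**Lemma 3.** *Suppose $k\ge2$ or $d=2$. Let $A$ have positive volume and diameter at most $1$, and suppose $\mathbb E_V\,\varepsilon(x,V)^c\le\Delta$ for all $x\in A$. Then*
$$|A|^\theta\log(1/|A|)\lesssim\Delta.$$

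*Proof.* See Appendix A. ∎

**Lemma 4.** *Let $A$ have diameter at most $1$, and suppose $\mathbb E_V\,\varepsilon(x,V)^\rho\le\Delta$ for all $x\in A$. Then $|A|\lesssim e^{-\Phi(\Delta)}$.*

*Proof.* Since $|A|\le1$, we may assume that $\Delta$ is small. We may also assume $|A|>0$.

Fix $j\in\{0,\dots,c\}$. Generate $V$ by drawing a uniform subspace $F$ of dimension $k+j$ and then a uniform $V$ inside $F$. Let
$$A_F=\{x\in A:\ \mathbb E[\varepsilon(x,V)^\rho\mid F]\le2\Delta\}.$$
By Markov's inequality $\mathbb E|A_F|\ge|A|/2$, so we can fix $F$ with $|A_F|\ge|A|/2$. The projection of $A$ onto $F^\perp$ lies in a unit cube. By Fubini's theorem, some translate of $F$ meets $A_F$ in a set $A^*$ whose $(k+j)$-dimensional volume $v$ is at least $|A|/2$. On this translate, $\varepsilon$ is an error function with $(d,c)$ replaced by $(k+j,j)$.

If $j=0$, then (5) bounds the diameter of $A^*$ by $2(2\Delta)^{1/\rho}$, so $v\lesssim\Delta^{b_0}$. If $j\ge1$, apply Lemma 2 to $A^*$ with $t=1$. Now $\theta=1/a_j$, and the moment in the lemma has order $r=(k+j)/a_j$. We have
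$$\mathbb E[(\varepsilon\wedge1)^r\mid F]\le(2\Delta)^{1\wedge(r/\rho)}$$
on $A^*$, directly if $r\ge\rho$ and by Jensen's inequality otherwise. So in all cases
$$|A|/2\le v\lesssim\Delta^{a_j\wedge b_j}.\tag{7}$$

Choose the least $j$ with $b_j\ge a_{j+1}$. Then $b_j=\kappa_j\ge\kappa$. If $j\ge1$, then also $a_j=\kappa_{j-1}\ge\kappa$. Thus $|A|\lesssim\Delta^\kappa$, which proves the lemma when $\chi=0$.

If $\rho$ is critical, choose $j=\rho$ instead. By (4), $a_j=\kappa<b_j$, so (7) gives $\log(1/v)\gtrsim\log(2+1/\Delta)$ for small $\Delta$. Since $k\ge2$ or $k+j=2$, Lemma 3 applies to $A^*$ and gives $v^{1/\kappa}\log(1/v)\lesssim\Delta$. Hence
$$v\lesssim\Big(\frac{\Delta}{\log(2+1/\Delta)}\Big)^\kappa=e^{-\Phi(\Delta)}.\qquad∎$$

*Proof of Theorem 3.* Realize $G$ as a function of $V$ and an independent seed, and fix the seed at a value that does not increase the distortion. Then $Y$ is a function of the flat $X+V$. For each $w$, the decoding error
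$$\varepsilon_w(x,V)=\|x-g(w,(G,Gx))\|$$
therefore satisfies (5). Put $\psi_w(x)=\mathbb E_V\,\varepsilon_w(x,V)^\rho$. By independence, $\mathbb E\,\psi_W(X)\le\Delta$.

A unit cube $Q$ is a union of $d^d$ sets of diameter at most $1$. Lemma 4 and (3) give
$$\int_Qe^{-\psi_w(x)/\Delta}dx=\int_0^\infty e^{-s}\,|\{x\in Q:\psi_w(x)\le s\Delta\}|\,ds\le C_0\,e^{-\Phi(\Delta)}.$$
Let $p$ be the probability mass function of $\lfloor X\rfloor$. Then
$$q_w(x)=C_0^{-1}e^{\Phi(\Delta)}\,p(\lfloor x\rfloor)\,e^{-\psi_w(x)/\Delta}$$
has integral at most $1$. We may assume $I(X;W)<\infty$. Nonnegativity of relative entropy yields
$$h(X\mid W)\le\mathbb E[-\log q_W(X)]\le H(\lfloor X\rfloor)+1+\log C_0-\Phi(\Delta).$$
Subtracting this from $h(X)$ proves the theorem. ∎

### C. Manifold Sources and Longer Blocks

The loss persists when the source lies on a curved manifold and the decoder measures the ambient signal.

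**Theorem 4** (Manifold Sources). *Let $X$ have a bounded density with respect to surface measure on a compact $d$-dimensional $C^1$ submanifold of $\mathbb R^N$. Let $Y=(G,GX)$, where $G$ is a standard Gaussian $c\times N$ matrix independent of $X$, with $1\le c<d$. Put $k=d-c$. Then $H_C(\Delta)\le H_{SW}(\Delta)\le\frac k\rho\log\frac1\Delta+O(1)$, while*
$$\Phi(\Delta)-O(1)\le H_{SI}(\Delta)\le\frac{d\wedge(k+\rho)}{\rho}\log\frac1\Delta+O(1).$$

*Proof.* See Appendix B. ∎

The two bounds agree when $\rho\ge cd/(d-1)$. Under squared error they say that the encoder pays for between $k+1$ and $k+2$ dimensions, whatever the ambient dimension.

The next result shows that, for regular sources, the extra dimension is paid once per block.

**Corollary 2.** *Fix $n\ge1$ and take $n$ independent copies of a regular source and its SI (1). Let $H_{SI}^{(n)}(\Delta)$ be the infimum of $H(f(X_1,\dots,X_n))$ over codes whose decoder sees all the SI and achieves $\frac1n\sum_i\mathbb E\|X_i-\hat X_i\|^2\le\Delta$. Then, as $\Delta\to0$,*
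$$H^{(n)}_{SI}(\Delta)=\frac{nk+1}{2}\log\frac1\Delta+O\Big(\log\log\frac1\Delta\Big).$$

*Proof.* For the upper bound, apply Theorem 2 in $\mathbb R^{nd}$ to the block diagonal measurement matrix.

For the lower bound, let $W$ be the index. Since $X_1$ is independent of $Y_2^n$,
$$H(W)\ge H(W\mid Y_2^n)=I(X_1;W,Y_2^n)+H(W\mid X_1,Y_2^n).$$
Each copy has distortion at most $n\Delta$, and $(X_1,W,Y_2^n)$ is independent of $G_1$. By Theorem 3, the first term is at least $\frac{k+1}2\log\frac1\Delta-O(1)$. By independence of the copies, the second term is at least
$$I(X_2^n;\hat X_2^n\mid X_1,Y_1^n)\ge\sum_{i=2}^nI(X_i;\hat X_i\mid Y_i).$$
By Proposition 1, each summand is at least $\frac k2\log\frac1\Delta-O(1)$. ∎

## IV. Illustrations and Discussion

The quantity $\rho\kappa$ is the number of dimensions that a one-shot encoder pays for. Table I lists it for $d=5$ and $k=2$. With a Slepian–Wolf code this number would be $2$ in every column, and without SI it would be $5$.

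**Table I.** High-rate behavior for $d=5$, $k=2$.

| $\rho$ | $1/2$ | $1$ | $5/4$ | $2$ | $5/2$ | $3$ | $4$ |
|---|---|---|---|---|---|---|---|
| Dimensions paid for, $\rho\kappa$ | $2$ | $2$ | $5/2$ | $3$ | $15/4$ | $4$ | $5$ |
| Coordinates quantized in Theorem 2 | $2$ | $2$ | $2$ | $3$ | $3$ | $4$ | $5$ |
| Coefficient of $\log\log(1/\Delta)$ | $0$ | $2$ | $0$ | $3/2$ | $0$ | $4/3$ | $0$ |

Theorem 1 also applies to the processes that motivated [7]. Take $d$ independent sawbridges [8], $S_i(t)=t-\mathbf 1\{t\ge X_i\}$, with $X$ uniform on $[0,1]^d$. Give the decoder the measurements (1) of the jump positions. The squared $L_2$ distance between two realizations is $\sum_i|x_i-x_i'|$, which is within a constant factor of $\|x-x'\|$. Moving a reconstruction to the nearest realization at most doubles its $L_2$ error. By (3), the squared-error entropy–distortion function of this process is therefore
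$$k\log\frac1\Delta+k\log\log\frac1\Delta+O(1).$$

The loss does not depend on the measurements being exact. Theorem 3 still holds when independent noise is added to $GX$, because a decoder could add that noise itself. For Gaussian noise of variance at most $\Delta$ and squared error, Appendix C shows that $H_{SW}(\Delta)\le\frac k2\log\frac1\Delta+O(1)$, uniformly in the variance. Down to the noise floor, the best entropy-coded and Slepian–Wolf-coded systems for a regular source thus differ by at least $\frac12\log\frac1\Delta-O(1)$. These are the two architectures of [6], and in this model no improvement in training can close the gap between them.

Finally, the infimum of $I(X;W)$ in Theorem 3 is the Weissman–El Gamal formula for block coding with causal SI at the decoder [20]. For a regular source and the SI (1), Theorems 2 and 3 show that this formula also equals $\Phi(\Delta)+O(1)$.

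We have determined the high-rate limit of one-shot compression with random linear SI up to a bounded term. The value of that term remains open, as does the exact slope on curved manifolds when $\rho<cd/(d-1)$.

## Appendix A: Proof of Lemma 3

Let $v=|A|$ and $K=\log(1/v)$, and let $\mu$ be the uniform distribution on $A$. Lemma 2 with $t=1$ gives $v^\theta\lesssim\Delta$, so we may assume that $K$ exceeds any fixed constant. We may also assume
$$\Delta\le Kv^\theta,\tag{8}$$
since otherwise there is nothing to prove. The exponents $C_1,C_2,C_3$ below depend only on $d$.

Steps 1–5 place a fixed fraction of $A$ in a thin tube. Step 6 then collects a contribution to the error from every scale along the tube. Step 3 combines the "snooker" move of [21] with a Jacobian argument in the spirit of [22]. Related links between segments and convexity are studied in [23].

**Step 1: Most pairs are far apart.** Let $Q$ be the intersection of $A$ with a ball of radius $t$. Since $(\varepsilon\wedge2t)^{c+\theta}\le(2t)^\theta\varepsilon^c$, Lemma 2 gives $|Q|^\theta\lesssim t^\theta\Delta$. By (8), $\mu(Q)\lesssim tK^{1/\theta}$.

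Fix $t=K^{-d}$. As $1/\theta\le d-1$, two independent samples from $\mu$ are closer than $t$ with probability $\lesssim1/K$.

**Step 2: Most lines meet $A$ in a long set.** Let $S$ consist of the pairs $(x,x')\in A^2$ with $\|x-x'\|\ge t$ whose line meets $A$ in a set of length at most $\eta$. For $x\in A$ and a unit vector $u$, put
$$w_x(u)=\int_0^1\mathbf 1_S(x,x+su)\,s^{d-1}\,ds.$$
Then $w_x\le\eta$, and the integral of $w_x$ over the unit sphere is at most $v$. Consider the star-shaped set
$$B_x=\{su:\ \|u\|=1,\ 0\le s\le w_x(u)^{1/k}\}.$$
Polar coordinates give
$$\int_V\mathbf 1_S(x,x+z)\|z\|^c\,dz=k\,|B_x\cap V|,\qquad |B_x|=\frac1d\int w_x(u)^{d/k}\,du\le\eta^{c/k}v.$$
Apply Lemma 1 to all triples with $(x,x')\in S$. Hölder's inequality, (6), Markov's inequality and (8) yield
$$|S|\lesssim\int_A\mathbb P[\varepsilon(x,V)\ge t/2]^{\frac{d-1}d}\,|B_x|^{\frac kd}\,dx\lesssim v^2\,(Kt^{-c})^{\frac{d-1}d}\,\eta^{\frac cd}.$$
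Choose $\eta=K^{-C_1}$, with $C_1$ large enough that $|S|\lesssim v^2/K$.

Call a pair in $A^2$ *good* if its distance is at least $t$ and its line meets $A$ in length greater than $\eta$. A pair with law $\mu\times\mu$ is good with probability $1-O(1/K)$.

**Step 3: Most simplices are small.** Draw $X_0,\dots,X_d$ independently from $\mu$, and put $Z_0=X_0$. For $i=1,\dots,d$, draw $T_i\in\mathbb R$ with conditional density proportional to
$$|T|^{d-1}\,\mathbf 1_A\big(X_i+T(Z_{i-1}-X_i)\big),$$
and set $Z_i=X_i+T_i(Z_{i-1}-X_i)$.

By polar coordinates about $X_i$, this resamples $Z_{i-1}$ from $\mu$ conditionally on the line joining it to $X_i$. Also, $Z_{i-1}$ is independent of $X_i$. By induction, both $(Z_{i-1},X_i)$ and $(Z_i,X_i)$ have law $\mu\times\mu$.

Let $\mathcal E$ be the event that all $2d$ of these pairs are good. Its probability is $1-O(1/K)$. Hence, with probability $1-O(1/K)$, the points $X_0,\dots,X_d$ are affinely independent and satisfy $\mathbb P[\mathcal E\mid X_0,\dots,X_d]\ge1/2$. Fix such points.

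On $\mathcal E$ we have $|T_i|\ge t$, and the conditional density of $T_i$ is $\lesssim\eta^{-d}$. The density bound holds because all distances in $A$ are at most $1$, while the integral of $|s|^{d-1}$ over any set of length $\eta$ is $\gtrsim\eta^d$. So the vectors $(T_1,\dots,T_d)$ for which $\mathcal E$ occurs fill a volume $\gtrsim\eta^{d^2}$.

Unwinding the recursion gives
$$Z_d=X_d+\sum_{i=1}^dT_iT_{i+1}\cdots T_d\,(X_{i-1}-X_i).$$
Where all $|T_i|\ge t$, the map $(T_i)_i\mapsto(T_i\cdots T_d)_i$ is injective. Its Jacobian matrix is triangular, with determinant at least $t^{d^2}$ in absolute value. Since $Z_d\in A$, a change of variables gives
$$v\gtrsim(\eta t)^{d^2}\,|\operatorname{conv}(X_0,\dots,X_d)|.$$
Thus $d+1$ independent samples from $\mu$ span a simplex of volume at most $K^{C_2}v$ with probability $1-O(1/K)$.

**Step 4: Much of $A$ lies in a small box.** Draw one more sample $X_{d+1}$. With probability at least $1/(d+2)$, the simplex on $X_0,\dots,X_d$ has the largest volume among the $d+2$ simplices obtained by omitting one point. In that case the barycentric coordinates of $X_{d+1}$ are at most $1$ in absolute value, since they are signed ratios of these volumes.

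By Step 3 and averaging, there is therefore a simplex $x_0,\dots,x_d$ of volume at most $K^{C_2}v$ for which the parallelepiped
$$x_0+\sum_{i=1}^d[-1,1]\,(x_i-x_0)$$
has $\mu$-measure at least $1/(2d+4)$. Enclose the parallelepiped in an ellipsoid, and the ellipsoid in a rectangular box, losing a constant factor in volume each time. We obtain a box $R$ with sides $\ell_1\ge\dots\ge\ell_d$ such that
$$|R|\lesssim K^{C_2}v,\qquad |A'|\gtrsim v,\qquad\text{where }A'=A\cap R.$$

**Step 5: The box is a thin tube.** We claim that
$$\ell_2^2\lesssim K^{C_3}v^{1/(d-1)}.\tag{9}$$
For $d=2$ this follows from $\ell_2^2\le|R|$.

Now let $k\ge2$, so that $1\le k-1\le d-2$. The product $\lambda$ of the $k-1$ shortest sides satisfies
$$\lambda\le(\ell_3\cdots\ell_d)^{\frac{k-1}{d-2}}\le\big(|R|/\ell_2^2\big)^{\frac{k-1}{d-2}}.$$
Let $\pi$ be the orthogonal projection onto the corresponding $k-1$ axes. There is a constant $a>0$ such that, with probability at least $1/2$, the restriction of $\pi$ to $U$ multiplies volumes by at least $a$. For such $U$, every translate of $U$ meets $R$ in volume at most $\lambda/a$. Since $A'$ has diameter at most $1$, Fubini's theorem gives $|A'\cap(x+V)|\le\lambda/a$ for every $x$ and every $k$-dimensional $V\supset U$.

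Let $P$ consist of the triples with $x,x'\in A'$ and $|A'\cap(x+V)|\le\lambda/a$. This set is symmetric, and we have just shown that $\Lambda(P)\ge|A'|^2/2$. Lemma 1 gives $\Lambda(P)\lesssim\lambda\Delta|A'|$. With (8), it follows that
$$v^{\frac{k-1}{d-1}}=v^{1-\theta}\lesssim K\lambda\lesssim K\big(K^{C_2}v/\ell_2^2\big)^{\frac{k-1}{d-2}}.$$
Raising this to the power $(d-2)/(k-1)$ proves (9). In particular, $\ell_2\le v^{1/(2d)}$ when $K$ is large.

**Step 6: Sum over scales.** Let $s\in[v^{1/(2d)},1]$ be a power of $1/2$. Hyperplanes perpendicular to the longest side of $R$ cut $A'$ into at most $1/s$ pieces $Q_i$, each of diameter at most $\sqrt d\,s$. By convexity and Lemma 2,
$$s^\theta|A'|^{1+\theta}\le\sum_i|Q_i|^{1+\theta}\lesssim\int_{A'}\mathbb E_V(\varepsilon\wedge s)^{c+\theta}\,dx.$$
Divide by $s^\theta$ and sum over the admissible values of $s$, of which there are $\gtrsim K$. Pointwise,
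$$\sum_ss^{-\theta}(\varepsilon\wedge s)^{c+\theta}=\sum_{s\le\varepsilon}s^c+\varepsilon^{c+\theta}\sum_{s>\varepsilon}s^{-\theta}\lesssim\varepsilon^c.$$
Hence $K|A'|^{1+\theta}\lesssim\Delta|A'|$. Since $|A'|\gtrsim v$, we conclude that $Kv^\theta\lesssim\Delta$. ∎

## Appendix B: Proof of Theorem 4

In this appendix, constants may also depend on $N$, the manifold and the source.

**Lower bound.** Partition the manifold into finitely many pieces, each of which lies, after a rigid motion, on the graph of a $1$-Lipschitz map over a bounded subset of $\mathbb R^d$. Conditioning on the piece does not increase the average entropy of the index. A piece of probability $p>0$ has conditional distortion at most $\Delta/p$. By (3) and the rotation invariance of $G$, it suffices to treat
$$X=(\xi,\phi(\xi)),$$
where $\phi$ is $1$-Lipschitz and $\xi\in\mathbb R^d$ has a bounded density and bounded support.

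Let $G_1$ be a standard Gaussian $c\times d$ matrix conditioned to have all singular values in $[1,2]$. Its kernel is still uniform. Independently, let $B$ be uniform on the $d\times(N-d)$ matrices of operator norm at most $1/2$.

Given $G_1$, the linear map $B\mapsto G_1B$ is onto, with singular values in $[1,2]$. Therefore $\tilde G=[\,G_1\ \ G_1B\,]$ has a bounded density and bounded support, and its law is at most a constant $C$ times the law of $G$. A code with distortion at most $\Delta$ under $G$ has distortion at most $C\Delta$ under $\tilde G$. Fix a value of $B$ for which this bound still holds.

Now $\tilde GX=G_1X'$, where $X'=\xi+B\phi(\xi)$. The map $\xi\mapsto X'$ changes distances by a factor between $1/2$ and $3/2$. So $X'$ has a bounded density and bounded support, with bounds that do not depend on $B$. The estimate $\hat X'=[\,I\ \ B\,]\hat X$ satisfies $\|X'-\hat X'\|\le2\|X-\hat X\|$.

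Apply Theorem 3 to $X'$, $G_1$ and $W=f(X)$. Together with (3), it gives $H(f(X))\ge\Phi(\Delta)-O(1)$.

**Upper bounds.** Take a maximal $\delta$-separated subset $\{x_i\}$ of the manifold. By the graph description above, a ball of radius $r\ge\delta$ contains $\lesssim(r/\delta)^d$ of these points. Let $J$ be the index of a point nearest to $X$. Sending $J$ achieves distortion at most $\delta^\rho$ at rate at most $d\log\frac1\delta+O(1)$.

The decoder can form the list
$$\mathcal L=\{i:\operatorname{dist}(x_i,X+\ker G)\le\delta\},$$
which contains $J$. Apply (2) in $\mathbb R^N$ and sum over dyadic shells about $X$. Since $d-c=k\ge1$,
$$\mathbb E[\#\mathcal L\mid X]\lesssim\sum_i\Big(1\wedge\frac{\delta}{\|x_i-X\|}\Big)^c\lesssim\delta^{-k}.$$
Hence $H(J\mid Y)\le\mathbb E\log\#\mathcal L\le k\log\frac1\delta+O(1)$, which bounds $H_{SW}$.

Alternatively, assign the indices independently and uniformly to $\lceil\delta^{-k-\rho}\rceil$ bins, and send the bin of $J$. The decoder outputs a listed point from that bin. For some assignment, the probability that another listed point shares the bin is $\lesssim\delta^\rho$. As the manifold is bounded, the distortion is $\lesssim\delta^\rho$. Taking $\delta^\rho$ to be a small multiple of $\Delta$ proves all the upper bounds. ∎

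## Appendix C: Proof of Proposition 1

Quantize $X$ with cubes of side $\delta$, where $1/\delta$ is an integer and $\delta^\rho$ is of order $\Delta$. A unit cube contains $\delta^{-d}$ cells, and a $k$-dimensional flat meets $\lesssim\delta^{-k}$ of them. Since $H(\lfloor X\rfloor)<\infty$, this gives the upper bounds on $H$ and $H_{SW}$.

For the lower bound, put $J=\lfloor X\rfloor$, and let $X_V$ and $X_\perp$ be the components of $X$ in $V$ and $V^\perp$. Given $J$ and $G$, both lie in sets of diameter at most $\sqrt d$. Therefore
$$h(X_V\mid Y,J)=h(X\mid J)-h(X_\perp\mid G,J)\ge h(X)-H(J)-O(1).$$
A random vector in $\mathbb R^k$ with $\rho$-th moment at most $\Delta$ has differential entropy at most $\frac k\rho\log\Delta+O(1)$. Hence every $\hat X$ with distortion at most $\Delta$ satisfies
$$I(X;\hat X\mid Y)\ge I(X_V;\hat X\mid Y,J)\ge\frac k\rho\log\frac1\Delta-O(1).$$
This bounds the conditional rate–distortion function from below. Both $H_C$ and the Wyner–Ziv function lie between that function and $H_{SW}$. The same argument without $Y$, in dimension $d$, gives the lower bound on $H$. ∎

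It remains to check the statement about noise in Section IV. Let $\rho=2$, and let the decoder see $Y'=(G,GX+Z)$, where $Z$ has independent centered Gaussian entries of variance at most $\Delta$. Put $M=\lfloor GX/\delta\rfloor$. The integer vector $M-\lfloor(GX+Z)/\delta\rfloor$ has bounded second moment, so $H(M\mid Y')=O(1)$.

Let $\sigma_G$ be the least singular value of $G$. Given $(M,G,J)$, the source lies in a unit cube and within $\sqrt c\,\delta/\sigma_G$ of a known $k$-dimensional flat. This leaves $\lesssim\delta^{-k}(1+1/\sigma_G)^c$ possible cells. Since $\mathbb E\log(1+1/\sigma_G)<\infty$, the conditional entropy of the cell given $Y'$ is at most $k\log\frac1\delta+O(1)$.
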